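# ON THE CONVERGENCE OF THE LEARNING PROCESS IN AN m × n TWO-PERSON GAME OF INTERACTION RANK ONE

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

Consider a two-person game Γ with payoffs

$$\|(a_{ij},b_{ij})\|,\qquad i=1,\dots,m,\quad j=1,\dots,n.$$

Player I chooses the row and receives $a_{ij}$, and player II chooses the column and receives $b_{ij}$. We write $x,y$ for their mixed strategies, $e_i,e_j$ for their pure strategies, and $E$ for the set of Nash equilibria. A sequence of plays $(i_1,j_1),(i_2,j_2),\dots$ has the frequencies

$$x^k=\frac1k(e_{i_1}+\dots+e_{i_k}),\qquad y^k=\frac1k(e_{j_1}+\dots+e_{j_k}).$$

**Definition 1.1.** The sequence is a *learning process*, or fictitious play [1], if for every $k\ge1$ the strategy $i_{k+1}$ is a best reply to $y^k$ and $j_{k+1}$ is a best reply to $x^k$. It is a *weakened process* (compare [2], [3]) if these strategies fall short of the best payoff by at most $\varepsilon_k$, where $\varepsilon_k\to0$.

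A learning process is a weakened process, however ties are broken. So are its variants with prior beliefs or alternating moves. A process *converges to an equilibrium* if $(x^k,y^k)$ tends to a point of $E$. It *approaches equilibrium* if all limit points of $(x^k,y^k)$ lie in $E$.

We ask in which games these properties hold. Miyasawa [4] proved convergence to an equilibrium in all 2 × 2 games under a particular rule for ties. Monderer and Sela [5] showed that some restriction on ties is needed. Berger [6] proved that learning processes approach equilibrium in nondegenerate 2 × n games. Liang, Mohammadi and Zhang [7] give another proof and a nonlinear extension, again under nondegeneracy assumptions. (Zero-sum games and games with identical interests are treated in [8] and [9]. Wu, Mu and Yang [10] treat the continuous-time process in a class of 3 × 3 games that includes those with parallel indifference lines.) On the negative side, Shapley [11] gave a 3 × 3 counterexample. Moon [12] showed that in a 2 × 3 zero-sum game the frequencies can fail to have a limit under every rule for ties.

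In this paper both players may have any number of strategies. We assume instead that each of the matrices

$$\|a_{ij}-a_{i1}-a_{1j}+a_{11}\|,\qquad \|b_{ij}-b_{i1}-b_{1j}+b_{11}\| \tag{1.1}$$

has rank at most one, as is the case in every 2 × n game. We prove that if such a game is nondegenerate, every learning process converges to an equilibrium.

We also treat degenerate games of this class. If there are no *twins*, which are certain strategies with identical payoffs to their owner, we give necessary and sufficient conditions for all weakened processes to converge to an equilibrium, and for all of them to approach equilibrium. An extension of Miyasawa's rule for ties handles twins. That rule makes the process approach equilibrium in every 2 × 3 game, and we exhibit a 2 × 4 game in which no rule does so. Finally, we show that the convergence theorem fails if just one of the ranks in (1.1) is allowed to be two.

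Two ideas are borrowed. The projection of the process to a plane is Berger's [6]. Negative divergence has been used to exclude cycles for smooth or continuous replies in [13], [14] and [15]. Here the replies are discontinuous, time is discrete, and equilibria need not be isolated. We deal with this by estimating directly the area around which the discrete path winds.

## § 2. A learning process in a game of interaction rank one

**Definition 2.1.** Γ has *interaction rank one* if both matrices (1.1) have rank at most one. Equivalently,

$$a_{ij}=\lambda_iv_j+\alpha_i+\alpha'_j,\qquad b_{ij}=\mu_jw_i+\beta_j+\beta'_i. \tag{2.1}$$

No relation between the two players' payoffs is assumed. We fix one representation (2.1) and put

$$r=w\cdot x,\quad s=v\cdot y,\qquad r_k=w\cdot x^k,\quad s_k=v\cdot y^k.$$

The sets of pure best replies to $y$ and to $x$ are

$$I(s)=\arg\max_i(\lambda_is+\alpha_i),\qquad J(r)=\arg\max_j(\mu_jr+\beta_j).$$

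They satisfy

$$I(s')\subset I(s)\ \text{ for } s' \text{ near } s,\qquad J(r')\subset J(r)\ \text{ for } r' \text{ near } r. \tag{2.2}$$

Define

$$g(s)=\operatorname{conv}\{w_i:i\in I(s)\},\qquad f(r)=\operatorname{conv}\{v_j:j\in J(r)\},$$

$$Z=\{(r,s):r\in g(s),\ s\in f(r)\}.$$

Then $Z$ is exactly the image of $E$ under $(x,y)\mapsto(w\cdot x,v\cdot y)$.

**Definition 2.2.** The *thresholds* of player I are the endpoints of $[\min_jv_j,\max_jv_j]$ and the interior points at which $I$ is not locally constant. They divide this interval into at most $m$ open intervals, the *cells* of player I. Two strategies are *twins* if both belong to $I(s)$ on one cell. The definitions for player II use $w$ and $J$.

Twins give their owner identical payoffs against every strategy. The best-reply sets of different cells are disjoint.

**Definition 2.3.** A *trap for player I* consists of three equilibria $(e_i,y)$, $(e_i,y')$, $(x,y)$ such that

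$$i\text{ is the only best reply to }y',\qquad x\ne e_i,\qquad w\cdot x=w_i.$$

A trap for player II is defined by exchanging the players.

**Definition 2.4.** A learning process is *special* if each player chooses, among his best replies, the one he has used least recently. Unused strategies come first, in the order of their indices. The *merged game* $\Gamma^\circ$ is obtained from Γ by replacing each class of twins by a single strategy, the uniform mixture over that class.

A player with two strategies thus changes his strategy at every tie, which is the rule of [4].

**THEOREM.** *Let Γ be an m × n game of interaction rank one. If Γ has no twins, then:*

*(a) In every weakened process, all limit points of $(r_k,s_k)$ lie in $Z$.*

*(b) Every weakened process converges to an equilibrium if and only if $E$ is finite.*

*(c) Every weakened process approaches equilibrium if and only if Γ has no trap.*

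*Whether or not Γ has twins:*

*(d) Every special learning process satisfies the conclusion of (a). It converges to an equilibrium if $E$ is finite, and it approaches equilibrium if $\Gamma^\circ$ has no trap.*

*(e) Every special learning process approaches equilibrium if Γ is 2 × 3, and converges to an equilibrium if Γ is 2 × 2.*

The last assertion is Miyasawa's theorem. We divide the proof into **Case I**, no twins (§§ 3 and 4), and **Case II**, twins allowed (§ 5). Counterexamples are given in § 6. Three remarks come first.

1. Suppose Γ is nondegenerate in the usual sense that no mixed strategy has more pure best replies than the size of its support. It is well known that $E$ is then finite. There are also no twins. Otherwise an endpoint of their cell would give either a pure strategy with two best replies, or a mixture of at most two strategies with three. So (b) applies.

2. If every pure strategy has a unique best reply, there is no trap, because $y=y'$ forces $x=e_i$.

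3. The "if" parts of (b) and (c) cover all learning processes, with arbitrary starts and ties. The "only if" parts concern the larger class of weakened processes.

We shall use a continuous parameter. For $k\le t<k+1$ put $\tau=\log t$, $i(\tau)=i_{k+1}$, and

$$x(\tau)=\frac{kx^k+(t-k)e_{i_{k+1}}}{t}.$$

Define $j(\tau)$ and $y(\tau)$ likewise. The point $z(\tau)=(r(\tau),s(\tau))$ runs along the polygonal path through the points $(r_k,s_k)$. With right derivatives,

$$\dot x=e_{i(\tau)}-x,\qquad \dot r=w_{i(\tau)}-r,\qquad \dot s=v_{j(\tau)}-s. \tag{2.3}$$

**Lemma 2.1.** *Consider a weakened process and let $\delta>0$. For all large $\tau$ there are $s',r'$ with $|s'-s(\tau)|<\delta$ and $|r'-r(\tau)|<\delta$ such that $i(\tau)\in I(s')$ and $j(\tau)\in J(r')$.*

*Proof.* Suppose the assertion on $i(\tau)$ fails along a sequence $\tau_N\to\infty$. On a subsequence, $i(\tau_N)=i$ is constant and $s(\tau_N)$ tends to some $s'$. Since $\varepsilon_k\to0$ and $s_{k+1}-s_k\to0$, we get $i\in I(s')$, a contradiction. The proof for $j(\tau)$ is the same. Q.E.D.

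## § 3. Case I: no twins. The limit points in the plane

We prove (a). Suppose that $z^*=(r^*,s^*)$ is a limit point outside $Z$. We shall close up a piece of the path and estimate the area it surrounds in two incompatible ways.

Fix $M\ge1$ with $|w_i|,|v_j|\le M$ for all $i,j$. After exchanging the players if necessary, $r^*\notin g(s^*)$. After changing the signs of $w$ and $\mu$ if necessary, $w_i>r^*$ for all $i\in I(s^*)$. By (2.2), (2.3) and Lemma 2.1, there are $\rho>0$ and $0<c\le1$ such that, for all large $\tau$,

$$\dot r\ge c\quad\text{whenever } |r-r^*|\le\rho \text{ and } |s-s^*|\le\rho. \tag{3.1}$$

In this square the path therefore has slope at most $K=2M/c$ in absolute value. Put $h=\rho/(4K)$, and let $0<\delta<h/2$. The numbers $h$ and $\rho$ do not depend on $\delta$.

**Step 1: the closed polygon.** Choose $\tau_1$ such that both coordinates of $z(\tau_1)-z^*$ are less than $\delta$ in absolute value. Take it so large that (3.1) and the conclusion of Lemma 2.1 hold from $\tau_1$ on. Since

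$$\delta+K(h+\delta)<2Kh=\rho/2,$$

the path goes from $z(\tau_1)$ to the line $r=r^*+h$ without leaving the strip $|s-s^*|<\rho/2$. Choose a later time $\tau_2$ at which both coordinates of $z(\tau_2)-z^*$ are again less than $\delta$ in absolute value.

Let $P$ be the closed oriented polygon consisting of the path on $[\tau_1,\tau_2]$ and the *chord* from $z(\tau_2)$ to $z(\tau_1)$. Edges of length zero are omitted. The polygon may cross or overlap itself.

Let $W$ be the winding number of $P$, defined off $P$, and let $\Omega$ be the interior of the closure of $\{W\ne0\}$. This is a polygonal open set contained in the convex hull of $P$, and $\partial\Omega\subset P$.

Call a vertical line *regular* if it contains no vertex of $P$ and no isolated intersection of two edges, and its abscissa is none of the $w_i$. All but finitely many vertical lines are regular. As we move up a regular line, $W$ increases by one for each edge directed to the right and decreases by one for each edge directed to the left. The line meets $\partial\Omega$ exactly where $W$ changes from zero to nonzero or conversely.

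**Step 2: a lower bound for the area.** Take a regular line with abscissa in $(r^*+h/2,\,r^*+h)$. It misses the chord. By (3.1), $W$ is nondecreasing along its segment $|s-s^*|\le\rho$. By Step 1, $W$ increases strictly somewhere in $|s-s^*|<\rho/2$.

Hence $W$ cannot take the value zero on both of the end pieces

$$s^*-\rho<s<s^*-\rho/2,\qquad s^*+\rho/2<s<s^*+\rho.$$

One of them lies in $\Omega$, apart from finitely many points. Integration over the abscissa gives

$$\operatorname{area}(\Omega)\ge h\rho/4. \tag{3.2}$$

**Step 3: an upper bound for the area.** As there are no twins, $g$ and $f$ are single-valued and constant on each cell. By mollification, choose smooth functions $g_\delta,f_\delta$ bounded in absolute value by $M$, which agree with $g,f$ at all points of the cells at distance at least $\delta$ from the thresholds. The field

$$\Phi(r,s)=(g_\delta(s)-r,\ f_\delta(r)-s)$$

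has divergence $-2$, and $|\Phi|\le3M$ on $[-M,M]^2$.

Let $C$ be the union of the closed squares of side $2\delta$ centered at the points both of whose coordinates are thresholds. There are at most $N=(m+1)(n+1)$ such squares. By the divergence theorem,

$$2\operatorname{area}(\Omega\setminus C)\le\int_{\partial(\Omega\setminus C)}|\Phi\cdot\nu|\,d\ell, \tag{3.3}$$

where $\nu=(\nu_1,\nu_2)$ is the unit normal.

The boundary of $C$ and the chord have total length at most $8N\delta+3\delta$. They contribute at most $3M(8N+3)\delta$ to (3.3). Every other boundary point lies on the path, and with finitely many exceptions we have $\dot z\cdot\nu=0$ there. Such points are of three kinds.

(i) *Both coordinates are at distance at least $\delta$ from the thresholds.* Lemma 2.1 gives $\dot z=\Phi$, so these points contribute nothing.

(ii) *The coordinate $r$ is at distance less than $\delta$ from a threshold $r_0$.* Since the point is outside $C$, it lies in a box

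$$D=(r_0-\delta,r_0+\delta)\times T,$$

where $T$ is a cell of player I shortened by $\delta$ at each end. Let $i$ be the best reply on this cell. Whenever the path is in $D$, Lemma 2.1 gives

$$\dot r=w_i-r=g_\delta(s)-r. \tag{3.4}$$

Thus $\Phi-\dot z$ is vertical, and $|\Phi\cdot\nu|\le2M|\nu_2|$.

By (3.4), the path crosses a regular vertical section of $D$ always in the same direction, however often it returns. The chord cuts the section into at most two pieces, and $W$ is monotone on each. A monotone function changes between zero and nonzero at most twice. So the section contains at most five points of $\partial\Omega$, including a possible one on the chord.

The integral of $|\nu_2|$ over $\partial\Omega\cap D$ equals the integral of this number of points with respect to $r$. It is therefore at most $10\delta$, and $D$ contributes at most $20M\delta$. There are at most $N$ such boxes.

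(iii) *The coordinate $s$ is at distance less than $\delta$ from a threshold.* The argument of (ii), with horizontal sections, gives the same bound.

Adding these contributions and the area of $C$, we obtain

$$\operatorname{area}(\Omega)\le40MN\delta+4N\delta^2.$$

For small $\delta$ this contradicts (3.2), and (a) follows. Q.E.D.

## § 4. Case I: no twins. The limit points of the frequencies

For the "only if" parts it is convenient to prescribe mixed moves.

**Lemma 4.1.** *Let $(p_k,q_k)$ be pairs of mixed strategies with running averages $(\bar p_k,\bar q_k)$. Suppose that the supports of $p_{k+1}$ and $q_{k+1}$ consist of $\varepsilon_k$-best replies to $\bar q_k$ and $\bar p_k$ respectively, where $\varepsilon_k\to0$. Then some weakened process satisfies $(x^k,y^k)-(\bar p_k,\bar q_k)\to0$.*

*Proof.* Draw all the $i_k$ and $j_k$ independently, with distributions $p_k$ and $q_k$. Almost surely they lie in the supports and, by the strong law of large numbers, the stated difference tends to zero. Any such realization is a weakened process. Q.E.D.

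### Case I(A): $E$ is finite

The limit set of a bounded sequence whose steps tend to zero is connected. Since $Z$ is finite, (a) shows that $(r_k,s_k)$ tends to a point $(r^*,s^*)$.

By Lemma 2.1 and (2.2), $i_k\in I(s^*)$ and $j_k\in J(r^*)$ for large $k$. So every limit point $(x,y)$ of the frequencies has its supports in $I(s^*)$ and $J(r^*)$. It also satisfies $w\cdot x=r^*$ and $v\cdot y=s^*$, and is therefore an equilibrium. The limit set is a connected subset of the finite set $E$, hence a single point.

### Case I(B): $E$ is infinite

There are two distinct equilibria $(x,y)$ and $(x',y')$ with the same pair of supports. Say $y\ne y'$. Then $(x,y')$ is an equilibrium, and so is $(x,y'')$ for every $y''$ in the segment $[y,y']$.

Let $p_k=x$ for all $k$. Let $q_k$ be $y$ and $y'$ in alternate blocks, so long that both are limit points of $\bar q_k$. Lemma 4.1 gives a weakened process that does not converge. This completes the proof of (b). Q.E.D.

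### Case I(C): Γ has a trap

We may assume that the trap is for player I, with the notation of Definition 2.3. Begin with the move $(e_i,y)$, and continue in rounds $N=1,2,\dots$. Round $N$ starts at a time $T$ with $|\bar q_T-y|\le1/N$, and consists of

1. $T$ moves $(x,y)$;
2. $2T$ moves $(e_i,y')$;
3. moves $(e_i,y)$, until $|\bar q_k-y|\le1/(N+1)$.

At all times $w\cdot\bar p_k=w_i$, so player II uses only best replies. At all times $\bar q_k\in[y,y']$, so $i$ is a best reply. In round $N$ the strategy $x$ is used only while $|\bar q_k-y|\le1/N$. Hence Lemma 4.1 applies.

At time $4T$ the average $\bar p_k$ puts weight at least $(1-x_i)/4>0$ on strategies other than $i$. Along these times $\bar q_k$ tends to $(y+y')/2$, to which $i$ is the only best reply. The resulting weakened process does not approach equilibrium.

### Case I(D): Γ has no trap

Take a weakened process and a sequence $\tau_N\to\infty$ along which $(x(\tau_N),y(\tau_N))$ converges. As in [16], we pass to a limit of translated paths. By the Arzelà–Ascoli theorem, a subsequence of the functions

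$$\tau\mapsto(x(\tau_N+\tau),\,y(\tau_N+\tau))$$

converges locally uniformly to a continuous function $(\xi,\eta)$ on $\mathbb R$. We must show that $(\xi(0),\eta(0))\in E$.

Put $\bar r=w\cdot\xi$ and $\bar s=v\cdot\eta$. By (a),

$$(\bar r(\tau),\bar s(\tau))\in Z\qquad\text{for all }\tau\in\mathbb R. \tag{4.1}$$

By (2.3), each function $e^\tau\xi_l(\tau)$ is nondecreasing. By Lemma 2.1 and (2.2), it is constant near every time at which $l\notin I(\bar s(\tau))$. Consequently, for $\sigma<\tau$,

$$\xi(\tau)=e^{\sigma-\tau}\xi(\sigma)+(1-e^{\sigma-\tau})\,p, \tag{4.2}$$

where $p$ is a mixed strategy supported in $\bigcup_{\sigma\le\theta\le\tau}I(\bar s(\theta))$.

**Lemma 4.2.** *If $I(\bar s(\tau_0))=\{i\}$, then $\xi(\tau_0)=e_i$.*

*Proof.* Consider the intervals $[\sigma,\tau_0]$ on which

$$\bar r=w_i,\qquad i\in I(\bar s),\qquad e^\tau\xi_l(\tau)\text{ is constant for each }l\ne i. \tag{4.3}$$

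By (4.1), the one-point interval is among them. If they extend to $-\infty$, then the constants in (4.3) are zero and the lemma follows. Otherwise, by continuity, there is a largest one, $[\sigma,\tau_0]$. Put $s^0=\bar s(\sigma)$.

Both $(w_i,s^0)$ and $(w_i,\bar s(\tau_0))$ lie in $Z$. So there are $y,y'$ supported in $J(w_i)$ with $v\cdot y=s^0$ and $v\cdot y'=\bar s(\tau_0)$. The pairs $(e_i,y)$ and $(e_i,y')$ are equilibria, and $i$ is the only best reply to $y'$.

Any $x$ supported in $I(s^0)$ with $w\cdot x=w_i$ gives an equilibrium $(x,y)$. As there is no trap, $e_i$ is the only such $x$. Hence the numbers $w_l-w_i$ with $l\in I(s^0)\setminus\{i\}$, if there are any, are all nonzero and of the same sign. By symmetry we may take them to be negative.

For $\sigma'<\sigma$ close to $\sigma$, we have $I(\bar s)\subset I(s^0)$ on $[\sigma',\sigma]$. Then (4.1) gives $\bar r(\sigma')\le w_i$, and (4.2) gives

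$$w_i=e^{\sigma'-\sigma}\bar r(\sigma')+(1-e^{\sigma'-\sigma})\,w\cdot p,\qquad \operatorname{supp}p\subset I(s^0).$$

This forces $\bar r(\sigma')=w_i$ and $p=e_i$, for every such $\sigma'$.

Just to the left of $\sigma$, therefore, $e^\tau\xi_l$ is constant for $l\ne i$, and $e^\tau\xi_i$ is strictly increasing. The latter implies $i\in I(\bar s)$ there. Thus (4.3) holds on a larger interval, a contradiction. Q.E.D.

Suppose first that $\bar s(\tau)$ is a threshold for every $\tau\le0$. Then $\bar s$ is constant on $(-\infty,0]$. Letting $\sigma\to-\infty$ in (4.2), we get $\operatorname{supp}\xi(0)\subset I(\bar s(0))$.

Otherwise, let $\tau^*$ be the supremum of the times $\tau\le0$ at which $\bar s(\tau)$ lies in a cell. Lemma 4.2, continuity and (2.2) give $\operatorname{supp}\xi(\tau^*)\subset I(\bar s(\tau^*))$. On $[\tau^*,0]$ the function $\bar s$ is constant, so (4.2) again gives $\operatorname{supp}\xi(0)\subset I(\bar s(0))$.

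The same argument for player II gives $\operatorname{supp}\eta(0)\subset J(\bar r(0))$. Hence $(\xi(0),\eta(0))\in E$, and (c) is proved. Q.E.D.

## § 5. Case II: twins allowed

Throughout this section the learning process is special.

### Case II(A): arbitrary $m$ and $n$

The members of a class of twins are always best replies together. By Definition 2.4 they are used in rotation, so the numbers of times they have been used differ by at most one.

The game $\Gamma^\circ$ has a representation (2.1) with the same functions $\lambda_is+\alpha_i$ and $\mu_jr+\beta_j$, and with $w$ and $v$ averaged over each class. The ranges of $r$ and $s$ do not grow, so $\Gamma^\circ$ has no twins.

Replace each move by its class. The resulting sequence in $\Gamma^\circ$ has statistics

$$(r_k^\circ,s_k^\circ)=(r_k,s_k)+O(1/k),$$

and is therefore a weakened process of $\Gamma^\circ$.

Spreading the weight of each class uniformly over its members maps the equilibria of $\Gamma^\circ$ injectively into $E$ and preserves $(r,s)$. It maps the frequencies of the new sequence to $(x^k,y^k)+O(1/k)$. So (d) follows from (a), (b) and (c) applied to $\Gamma^\circ$. Q.E.D.

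### Case II(B): $m=2$

We use the representation

$$w=\lambda=(1,0),\quad \alpha=0,\quad v_j=a_{1j}-a_{2j},\quad \mu_j=b_{1j}-b_{2j},\quad \beta_j=b_{2j}. \tag{5.1}$$

Thus $r_k$ is the frequency of row 1. Put $A(k)=ks_k$. Player I chooses row 1 if $A(k)>0$, chooses row 2 if $A(k)<0$, and changes his row if $A(k)=0$.

If $r_k$ has a limit $r^*$, the process approaches equilibrium. Indeed, let $(x,y)$ be a limit point. Since $j_k\in J(r^*)$ for large $k$, the strategy $y$ is a best reply to $x$. By (d) we have $r^*\in g(v\cdot y)$, which under (5.1) says that $x$ is a best reply to $y$.

**Lemma 5.1.** *If $r_-=\liminf r_k$ is less than $r_+=\limsup r_k$, then $r_-$ and $r_+$ are thresholds of player II in the open interval $(0,1)$.*

*Proof.* Consider a cell of player II that meets $(r_-,r_+)$. Any point $r$ of the intersection is a limit point of $r_k$. By (a) for $\Gamma^\circ$, that game has an equilibrium with $x_1=r$. In it, player II uses only the merged strategy of this cell, and player I is indifferent. Hence the numbers $v_j$ of the $N\le n$ best replies on this cell have sum zero.

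Suppose $r_k$ stays in this cell for $k_1\le k\le k_2$. Player II rotates through these $N$ columns, so $A(k)$ has period $N$ during the stay. The pair $(k\bmod N,\,i_k)$ then evolves by a fixed map of a set with at most $2n$ elements. Let $\theta$ be the frequency of row 1 on the cycle to which this map leads. Then

$$|kr_k-k_1r_{k_1}-\theta(k-k_1)|\le4n\qquad(k_1\le k\le k_2).$$

So during the stay $r_k$ is within $4n/k_1$ of the monotone sequence

$$\theta+(r_{k_1}-\theta)k_1/k. \tag{5.2}$$

Now suppose that $r_-$ is zero or lies in a cell. For large $k$ we have $r_k>0$. We can therefore choose $\gamma>0$, with $r_-+3\gamma<r_+$, such that for large $k$ the inequality $r_k\le r_-+3\gamma$ places $r_k$ in one fixed cell. This cell meets $(r_-,r_+)$.

Infinitely often $r_k$ descends from above $r_-+3\gamma$ to below $r_-+\gamma$ and returns. Its steps tend to zero. So there are arbitrarily late stays in the cell that begin and end above $r_-+2\gamma$ and pass below $r_-+\gamma$. This contradicts the approximation by (5.2). The argument for $r_+$ is symmetric. Q.E.D.

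**(i) $n=2$.** There is at most one threshold in $(0,1)$, so $x^k$ converges. Exchanging the players shows that $y^k$ converges. By the observation preceding the lemma, the limit is an equilibrium.

**(ii) $n=3$.** We may assume that $r_k$ does not converge. By Lemma 5.1, player II has three cells, each with a single best reply. Number the columns in the order of their cells. There are no twins, and the proof of the lemma gives $v_2=0$.

If $v_1=0$ or $v_3=0$, then $A(k)$ is monotone. Player I then eventually keeps to one row or alternates, and $r_k$ converges, contrary to assumption. Hence $v_1\ne v_2$ and $v_3\ne v_2$.

Each set $J(r)$ consists of one column or of two adjacent columns. So if $j\in J(r)$ and $y$ is supported in $J(r)$, the equation $v\cdot y=v_j$ forces $y=e_j$. There is thus no trap for player II. There is none for player I, since $w\cdot x$ determines $x$. By (c), the process approaches equilibrium.

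This proves (e) and completes the proof of the theorem. Q.E.D.

## § 6. Cases outside the theorem

Let $X_i(k)$ and $Y_j(k)$ be the numbers of times that row $i$ and column $j$ occur in the first $k$ plays.

### Example 6.1: a 2 × 4 game in which no learning process approaches equilibrium

| | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| **1** | (1, 0) | (0, 3) | (0, 5) | (0, 6) |
| **2** | (0, 6) | (0, 5) | (0, 3) | (1, 0) |

The start and the rule for ties are arbitrary. With (5.1), the four columns are best replies on the four successive quarters of $[0,1]$, and $A(k)=Y_1(k)-Y_4(k)$.

A run of column 1 must end, since otherwise $A(k)\to\infty$ and $r_k\to1$. Suppose $k\ge1$, $j_{k+1}=1$ and $j_{k+2}\ne1$. Then $r_k\le1/4\le r_{k+1}$, so $i_{k+1}=1$. Hence $A(k)\ge0$ and $A(k+1)>0$. Player I now keeps to row 1 at least until column 4 is played, and this must eventually happen.

By symmetry, every run of column 4 after the first play ends and is later followed by column 1. Since $r_1\in\{0,1\}$, we have $j_2\in\{1,4\}$. So there are infinitely many times $k$ as above.

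After such a time, $X_2$ stays at $3k/4+O(1)$ until column 4 appears. The frequency of row 1 reaches $1/2$ at time $3k/2+O(1)$, and $2/3$ at time $9k/4+O(1)$. On the way, column 2 is played $k/2+O(1)$ times. Hence some limit point has

$$x_1=2/3,\qquad y_2\ge2/9.$$

Column 2 is not a best reply to this $x$, so the point is not an equilibrium.

Thus 2 × 3 cannot be replaced by 2 × 4 in (e), under any rule for ties. By [12], the conclusion for 2 × 3 games cannot be strengthened to convergence.

### Example 6.2: twins with arbitrary ties

| | 1 | 2 | 3 |
|---|---|---|---|
| **1** | (1, 0) | (2, 0) | (0, 1) |
| **2** | (0, 1) | (0, 1) | (2, 0) |

Here $v=(1,2,-2)$, columns 1 and 2 are twins, and $Z=\{(1/2,0)\}$. Begin with the plays $(1,3),(2,3)$. Then, for $q=2,4,8,\dots$, play the pairs

$$(2,1),\quad(1,2),\quad(1,3),\quad(2,3)$$

in this order, each $2q$ times. During such a round, $(X_1-X_2,\,A)$ moves along straight segments through

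$$(0,-2q),\quad(-2q,0),\quad(0,4q),\quad(2q,0),\quad(0,-4q).$$

So every move is a best reply. The round starts at time $8q-14$, and hence $(1/2,-1/4)$ is a limit point of $(r_k,s_k)$. The hypothesis on twins cannot be omitted from (a).

### Example 6.3: interaction ranks one and two

Let $H$ be a sufficiently large integer.

| | 1 | 2 | 3 |
|---|---|---|---|
| **1** | (−1, 1) | (−H−1, 0) | (H−1, 0) |
| **2** | (0, 0) | (0, 1) | (0, 0) |
| **3** | (−1, 0) | (H−1, 0) | (−H−1, 1) |

The two matrices (1.1) have ranks one and two. With $s=H(y_2-y_3)$, the rows pay $-s-1$, $0$ and $s-1$. Put $A(k)=H(Y_2(k)-Y_3(k))$. Player I chooses row 1 if $A(k)<-k$, row 2 if $|A(k)|<k$, and row 3 if $A(k)>k$. Player II chooses a column $j$ for which $X_j(k)$ is largest.

The game is nondegenerate. Player I has one best reply to each column and never more than two best replies, and the best replies to $x$ lie in the support of $x$. We show that no learning process starting with $(1,3)$ approaches equilibrium.

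Call a time $T$ *good* if

$$T\ge H,\qquad A(T)=-T,\qquad X_1(T)\ge0.9\,T.$$

The first play is followed by plays $(1,1)$ up to time $H$, so $H$ is good.

Let $T$ be good, and put $q=X_1(T)-X_3(T)$, so that $0.8\,T\le q\le T$. After at most one more play of $(1,1)$, the process passes through the phases below. In each phase one player's reply remains strictly best until the other player switches, and a tie delays the switch by at most one play. The constants in the $O$ terms are absolute. We use $T/H\ge1$ to absorb errors of a single play.

| Pair | Ends when | Number of plays | Final value of $A$ |
|---|---|---|---|
| (2, 1) | $X_2$ reaches $X_1$ | $X_1(T)-X_2(T)+O(1)$ | $-T$ |
| (2, 2) | $A$ rises to $k$ | $O(T/H)$ | $O(T)$ |
| (3, 2) | $X_3$ reaches $X_2$ | $q+O(T/H)$ | $Hq+O(T)$ |
| (3, 3) | $A$ falls to $k$ | $q+O(T/H)$ | $O(T)$ |
| (2, 3) | $A$ falls to $-k$ | $O(T/H)$ | $O(T)$ |
| (1, 3) | $X_1$ reaches $X_3$ | $q+O(T/H)$ | $-Hq+O(T)$ |

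For large $H$ these phases are over by time $6T$, and the last value of $A$ is $-T'$ for an integer $T'\ge HT/2$. The pair $(1,1)$ is then played up to time $T'$, and $A$ does not change. For $H\ge120$ we have

$$X_1(T')\ge T'-6T\ge0.9\,T',$$

so $T'$ is good.

There are therefore infinitely many good times. At each of them $x_1^k\ge0.9$ and $y_3^k\ge1/H$. Column 3 is not a best reply when $x_1\ge0.9$, so some limit point is not an equilibrium. The rank condition is thus needed for both players, even in nondegenerate games.
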